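\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Cost of Gradual Release under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradual release of population statistics when there is no trusted curator. Each of $n$ users randomizes her own data, the privacy level is relaxed through $\epsilon_1<\cdots<\epsilon_m$, and an analyst estimates the same counting queries after every relaxation. Koufogiannis, Han, and Pappas showed that Laplace noise can be relaxed in this way at no cost in accuracy, applied this to Google's RAPPOR, and conjectured that any query can be treated likewise. At the other extreme, one can recruit a separate group of users for each level. How much better than this can a general method do?

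We prove that it can do no better. For any sufficiently large and well-separated levels, there is a set of parity queries for which the number of users needed for gradual release is, up to a factor arbitrarily close to one, the \emph{sum} of the numbers needed at the individual levels. The bound holds for biased and fully interactive protocols, and survives an additive overrun of every privacy level. With just two levels, an optimal first response can force the error of the second to exceed the optimum by a factor $\exp(\Theta(\min\{\epsilon_1,\epsilon_2-\epsilon_1\}))$. Serving all levels up to a large $E$ costs a factor $\Theta(E)$ in the worst case. On the positive side, we show that every query has a lazy Markov release whose loss vanishes as $E\to0$, and that releasing one user's value under any metric error loses at most a factor $e$.
\end{abstract}

\section{Introduction}
Local differential privacy lets an analyst learn about a population without seeing the data of any of its members. Every user perturbs her own report, and a parameter $\epsilon$ limits what the report can reveal. In a long-running deployment this parameter may be renegotiated: users come to trust the analyst, they are paid more, or the first estimates turn out to be too noisy.

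Koufogiannis, Han, and Pappas~\cite{khp} initiated the study of such \emph{gradual release} under differential privacy. They coupled the Laplace mechanisms of all privacy levels so that the whole history up to level $\epsilon$ is $\epsilon$-private. Hence the latest response is as accurate as if it had been the only one. Their leading application is the local protocol RAPPOR~\cite{rappor}. They conjectured that release without loss extends to any query, which would allow private data to be bought in installments at no extra cost.

Can a user who has already reported at one level still contribute fully at the next? If not, how large can the loss be, and how does it grow with the number of relaxations?

Two elementary methods apply to every query. The first is composition, in which each user sends a new report with the unspent budget $\epsilon_{j}-\epsilon_{j-1}$. In the local model the optimal error can decrease exponentially in $\epsilon$, so this method can be exponentially worse than a single release. The second is to split the population into $m$ groups and let each group report only once. This multiplies every mean-squared error by $m$. Neither method correlates a user's reports, and one would expect correlation to improve on both.

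We show that, for some counting queries, splitting the population is optimal, including the constant.

\subsection{Our Results}
The users hold independent samples from an unknown distribution, and the analyst estimates the mean of a query $q:\U\to\reals^k$. Let $V(\epsilon)$ be the least worst-case variance of an unbiased $\epsilon$-private report. A single release then achieves mean-squared error $V(\epsilon)/n$. If the $j$th response of a gradual protocol has worst-case mean-squared error $\err_j$, we call
\begin{align}
\eff_j=\frac{V(\epsilon_j)}{n\,\err_j}
\end{align}
its \emph{efficiency}. Release without loss requires $\eff_j\geq1$ for every $j$. Splitting the population achieves, up to rounding, any efficiencies whose \emph{sum} is one. Our main result matches this.

\begin{theorem}[\textbf{A.} Finitely Many Privacy Levels]\label{thm:main}
There is an absolute constant $C\geq1$ with the following property. Let $m\geq2$, $0<\eta\leq\frac12$, and $\Delta\geq0$, and let $0<\epsilon_1<\cdots<\epsilon_m$ satisfy
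\begin{align}\label{eqn:levels}
\epsilon_1\geq C\left(\Delta+\ln\frac{\epsilon_m}{\eta}\right),\qquad
\epsilon_{j+1}-\epsilon_j\geq C\left(\Delta+\ln\frac1\eta\right)\quad(1\leq j<m).
\end{align}
Then there are a vector of parities $q:\{0,1\}^D\to\{-1,1\}^k$ and a number $n_0$ such that, for $n\geq n_0$, every local protocol whose transcript up to the $j$th response is $(\epsilon_j+\Delta)$-private for each $j$ satisfies
\begin{align}
\eff_1+\cdots+\eff_m\leq1+\eta .
\end{align}
\end{theorem}

The protocol may be biased and fully interactive, and users may remember all of their earlier noise. For this query, the theorem also shows that $V(\epsilon_j)/n$ is within a factor $1+\eta$ of the best error of any single release. It has three consequences.
\begin{itemize}
\item \textbf{Users cannot be reused.} If $n_j$ users are needed for a small target error at level $\epsilon_j$ alone, then meeting all the targets takes essentially $\sum_jn_j$ users. The conjecture predicts $\max_jn_j$.
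\item \textbf{An optimal early response is expensive.} If $\eff_1\geq1$, then all later efficiencies together are at most $\eta$, and $\eta$ can be exponentially small (Corollary~\ref{cor:two}).
\item \textbf{Extra budget does not help.} The protocol may overspend by $\Delta$ at every level, while the benchmark may not.
\end{itemize}

We next consider a continuum of levels. Let $\Lambda(E,\Delta)$ be the infimum of the factors $\lambda$ with the following property: for every query and all large $n$, one protocol is $(\epsilon+\Delta)$-private up to level $\epsilon$ and has error at most $\lambda V(\epsilon)/n$ there, for all $\epsilon\in(0,E]$.

\begin{theorem}[\textbf{B.} A Continuum of Privacy Levels]\label{thm:continuum}
The following hold.
\begin{enumerate}
\item $\Lambda(E,0)\leq e^{3E}$ for every $E>0$. Thus the loss vanishes in the high-privacy limit.
\item $\Lambda(E,\Delta)=\Theta\big(E/(1+\Delta)\big)$ whenever $E/(1+\Delta)$ exceeds an absolute constant.
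\item Suppose $\Delta=0$ and all levels $\epsilon\geq2$ must be served. For any $\delta>0$, a loss factor $O_\delta(\epsilon\ln^{1+\delta}\epsilon)$ is achievable uniformly over queries, and a loss factor $O(\epsilon\ln\epsilon)$ is not.
\end{enumerate}
\end{theorem}

The hard query is indexed by an $m$-dimensional grid. At level $\epsilon_j$, a user can afford to reveal her answers along one line in direction $j$, and the lines get longer as $j$ grows. We show that revealing a line is the only efficient way to spend the budget, and that no user can reveal two different lines. The lower bound concerns large privacy levels, as part~1 of Theorem~\ref{thm:continuum} shows it must. We have not optimized the constant $C$.

\subsection{Previous Work}
The closest work is~\cite{khp}, which poses the conjecture. Releases at several levels that resist collusion appeared earlier in Xiao, Tao, and Chen~\cite{xiao}. Ligett et al.~\cite{ligett} and Whitehouse et al.~\cite{whitehouse} used gradual release to search for the smallest budget that meets an accuracy target. Pan~\cite{pan} treated randomized response, and Andersson et al.~\cite{andersson} obtained lossless release for additive noises that are ordered by convolution.

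For arbitrary mechanisms, the doubling method~\cite{ligett} preserves accuracy by multiplying $\epsilon$ by a constant. Ghazi et al.~\cite{ghazi} reduce this constant to about two when only one selected output is published. Such guarantees say little about accuracy at the \emph{same} privacy level when the error is exponential in $\epsilon$.

Wang et al.~\cite{wang} ask for multi-level mechanisms that are within a constant factor of the optimal error at every level. They construct such mechanisms for local frequency estimation. Theorem~\ref{thm:main} shows that no constant works for all counting queries. They also show that the discrete Gaussian and staircase mechanisms cannot in general be tightened by adding noise. Those results concern particular distributions, whereas ours applies to every local protocol. Girgis et al.~\cite{girgis} study a different multi-level question, namely how much randomness local privacy requires. In source coding, the analogue of gradual release is successive refinement~\cite{equitz}, which under squared error costs at most half a bit per sample~\cite{lastras}.

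Our passage from Fisher information to error in interactive protocols follows Barnes, Chen, and \"Ozg\"ur~\cite{barnes}. We also use the restricted isometry property of random characters~\cite{rv,fr}, and the classical argument that sets with few additive coincidences satisfy a fourth-moment inequality~\cite{rudin}. The new ingredients are the product query and an inequality that ties together a user's information at all levels (Theorem~\ref{thm:user}).

\section{Background Information}
\subsection{Local Differential Privacy}
Let $\U$ be a finite set. A mechanism $Q$ on $\U$ is \emph{$\epsilon$-private} if
\begin{align}
\prob(Qu\in\mathcal S)\leq e^{\epsilon}\,\prob(Qu'\in\mathcal S)\quad\text{for all }u,u'\in\U\text{ and all events }\mathcal S.
\end{align}
This is the Lipschitz privacy of~\cite{khp} for the discrete metric.

In a \emph{local protocol}, user $i$ holds $u_i\in\U$ and has private coins and private memory. The users and the analyst exchange public messages in any adaptively chosen order. Let $T_j$ be the transcript up to and including the $j$th response $y_j$, together with the public coins. Thus $T_j$ determines $T_1,\ldots,T_{j-1}$. The transcript is \emph{$\epsilon$-private} if changing one $u_i$ changes the probability of any event by a factor of at most $e^\epsilon$.

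We use only the standard rectangle property of such protocols. Because the users' coins are independent, the density of $T_j$ with respect to its law on one fixed input factors as
\begin{align}\label{eqn:rectangle}
p_j(t\mid u_1,\ldots,u_n)=\prod_{i=1}^nh_{ij}(t,u_i).
\end{align}
If $T_j$ is $\epsilon$-private, then $0<h_{ij}(t,u)\leq e^{\epsilon}h_{ij}(t,u')$ for all $u,u'$ and almost all $t$.

\subsection{Accuracy of a Single Release}
For a distribution $P$ on $\U$, write $q(P)=\expe_{u\sim P}\,q(u)$. The inputs are independent samples from $P$, and $\err_j=\sup_P\expe\|y_j-q(P)\|^2$. Norms are Euclidean unless marked otherwise.

\begin{definition}[Optimal Variance]
For $\epsilon>0$, let
\begin{align}
V(\epsilon)=\inf_Q\ \sup_P\ \expe_{u\sim P}\|Qu-q(P)\|^2,
\end{align}
where $Q$ ranges over the $\epsilon$-private mechanisms with $\expe\,Qu=q(u)$ for all $u$.
\end{definition}

Randomized response shows that $V$ is finite, and $V$ is clearly nonincreasing. The infimum is attained: a minimizing sequence has bounded second moments, and a weak limit point preserves privacy and means without increasing variance. Taking $P$ uniform on two points gives
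\begin{align}\label{eqn:diameter}
\|q(u)-q(u')\|^2\leq4V(\epsilon).
\end{align}

\subsection{Two Analytic Tools}
\begin{theorem}[Random Characters {\cite{rv}, \cite[Theorem 12.31]{fr}}]\label{thm:rip}
There is a constant $C_0\geq1$ with the following property. Let $\Phi$ consist of $b$ independent, uniformly chosen rows of the $M\times M$ Walsh--Hadamard matrix with entries $\pm1$. If $0<\gamma<1$ and $b\geq C_0\gamma^{-2}\sigma\ln^4M$, then, with probability at least $1-M^{-\ln^3M}$,
\begin{align}
\|\Phi v\|^2\leq(1+\gamma)\,b\,\|v\|^2\quad\text{for every $v$ with at most $\sigma$ nonzero entries.}
\end{align}
\end{theorem}

\begin{theorem}[van Trees Inequality \cite{gill}]\label{thm:vantrees}
Let $p_\theta$, $\theta\in[-\tau,\tau]^k$, be probability densities that are bounded away from zero and have bounded continuous derivatives in $\theta$. Let $I(\theta)$ be the Fisher information matrix, and let $\omega$ be the prior with density $\prod_s\tau^{-1}\cos^2(\pi\theta_s/2\tau)$. Every estimator $y$ satisfies
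\begin{align}
\int\expe_\theta\|y-\theta\|^2\,d\omega\ \geq\ \frac{k^2}{\int\tr I(\theta)\,d\omega+k\pi^2/\tau^2}.
\end{align}
\end{theorem}

\section{Gradual Release in the Local Model}
We first construct a block of parities suited to one privacy level (Subsection~\ref{sec:block}) and combine $m$ blocks into a single query (Subsection~\ref{sec:product}). Subsections~\ref{sec:user} and~\ref{sec:protocol} treat one user and then many users, which proves Theorem~\ref{thm:main}. Subsection~\ref{sec:process} gives the matching mechanisms.

Fix parameters as in Theorem~\ref{thm:main}, and set
\begin{align}
\gamma=\frac{\eta}{100},\qquad \rho=\frac{2e^{\Delta}}{\gamma},\qquad d_j=\left\lfloor\log_2(\gamma e^{\epsilon_j})\right\rfloor,\qquad N_j=2^{d_j},
\end{align}
\begin{align}\label{eqn:B}
B=\left\lceil\max\left\{\frac{9m^2\rho}{\gamma^2},\ \frac{8C_0d_m^4}{\gamma^3}\right\}\right\rceil,\qquad \beta_j=\sqrt{BN_j}.
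\end{align}
By definition,
\begin{align}\label{eqn:budget}
N_j/\gamma\leq e^{\epsilon_j}\qquad\text{and}\qquad e^{\epsilon_j+\Delta}\leq\rho N_j .
\end{align}
For $C\geq2$, condition~\eqref{eqn:levels} gives $m\leq\epsilon_m$. Also $d_m\leq2\epsilon_m$, so $\ln B=O(\Delta+\ln(\epsilon_m/\eta))$ with an absolute implied constant. A sufficiently large $C$ therefore ensures that
\begin{align}\label{eqn:separation}
N_1\geq B^{27}\qquad\text{and}\qquad N_{j+1}/N_j\geq(\rho/\gamma)^2 .
\end{align}

\subsection{A Single Block of Parities}\label{sec:block}
For a probability vector $p$ on $\F^d$, let $\hat p(s)=\sum_zp(z)(-1)^{\langle z,s\rangle}$ be the bias of the parity $s$. The third property below says that the parities in a block can be substantially biased only if $p$ puts substantial mass on individual points.

\begin{lemma}\label{lem:block}
For each $j$ there is a set $S_j\subseteq\F^{d_j}$ of vectors with first coordinate $1$ such that:
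\begin{enumerate}
\item $(1-\gamma)\beta_j\leq|S_j|\leq\beta_j$.
\item Every nonzero vector equals $s+s'$ for at most $12B$ ordered pairs $(s,s')\in S_j^2$.
\item Every probability vector $p$ on $\F^{d_j}$ satisfies
\begin{align}\label{eqn:block}
\sum_{s\in S_j}\hat p(s)^2\leq(1+\gamma)^2\beta_j\|p\|^2+B .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$. Draw $b=\lfloor\beta\rfloor$ independent uniform samples from the $N/2$ vectors with first coordinate $1$, and let $S$ be the set of values drawn. Note that $\beta\geq B^{14}$.
\begin{enumerate}
\item The expected number of coinciding pairs is at most $(\beta^2/2)(2/N)=B$. With probability at least $3/4$, we have $|S|\geq\beta-1-4B\geq(1-\gamma)\beta$.

\item Different unordered representations of a fixed nonzero vector are disjoint. The probability that there are $6B$ of them is at most
\[
\frac{(\beta^2/2)^{6B}}{(6B)!}\left(\frac2N\right)^{6B}\leq\left(\frac e6\right)^{6B}\leq2^{-6B}.
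\]
Since $d\leq B$, the second property fails with probability at most $2^{-5B}$.

\item Delete the first coordinate of each sample, and let $\Phi$ be the matrix of the resulting characters of $\F^{d-1}$. Put $\sigma=\lfloor\gamma^2b/(C_0d^4)\rfloor\geq\gamma^2b/(2C_0d^4)$. The conclusion of Theorem~\ref{thm:rip} holds with probability at least $3/4$.

We extend it to an arbitrary $v$ in the usual way. Sort the entries by magnitude and cut them into groups of size $\sigma$. Each group after the first has Euclidean norm at most $\sigma^{-1/2}$ times the $\ell_1$-norm of the preceding group. Hence
\begin{align*}
\|\Phi v\|^2&\leq(1+\gamma)\,b\left(\|v\|+\frac{\|v\|_1}{\sqrt\sigma}\right)^2
\leq(1+\gamma)\,b\left((1+\gamma)\|v\|^2+\Big(1+\frac1\gamma\Big)\frac{\|v\|_1^2}{\sigma}\right)\\
&\leq(1+\gamma)^2\beta\|v\|^2+B\|v\|_1^2 .
\end{align*}
Take $v(z)=p(0,z)-p(1,z)$. Then $\|v\|\leq\|p\|$ and $\|v\|_1\leq1$, and the entries of $\Phi v$ are the values of $\hat p$ at the samples. This gives~\eqref{eqn:block}.
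\end{enumerate}
The three failure probabilities sum to less than one.
\end{proof}

\subsection{The Product Query}\label{sec:product}
Let
\begin{align}
\U=\F^{d_1}\otimes\cdots\otimes\F^{d_m},\qquad S=S_1\times\cdots\times S_m,\qquad k=|S|.
\end{align}
A user's data is thus a string of $D=d_1\cdots d_m$ bits. Over $\F$, a nonzero product tensor determines its factors, so we may identify $s\in S$ with $s_1\otimes\cdots\otimes s_m\in\U$. The query is
\begin{align}
q_s(u)=(-1)^{\langle u,s\rangle},\qquad s\in S.
\end{align}
Under the uniform distribution on $\U$, these functions are orthonormal and have mean zero.

A \emph{line of type $r$} is a subset $\ell\subseteq S$ obtained by fixing $s_i$ for every $i\neq r$. Each point lies on $m$ lines, and two points lie on at most one common line. The \emph{content} of $\ell$ is the vector $u_\ell\in\F^{d_r}$ defined by
\[
\langle u_\ell,v\rangle=\langle u,\ s_1\otimes\cdots\otimes s_{r-1}\otimes v\otimes s_{r+1}\otimes\cdots\otimes s_m\rangle\qquad(v\in\F^{d_r}).
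\]
It determines $q_s(u)$ for all $s\in\ell$, and it is uniform when $u$ is uniform. Reporting the content of one line gives a good single release.

\begin{lemma}\label{lem:single}
$V(\epsilon_j)\leq k^2/\big((1-\gamma)^3\beta_j\big)$.
\end{lemma}

\begin{proof}
The user picks a uniform line $\ell$ of type $j$. She sets $z=u_\ell$ with probability $1-\gamma$, and otherwise draws $z$ uniformly. Every $z$ has probability between $\gamma/N_j$ and $1$, so $(\ell,z)$ is $\epsilon_j$-private by~\eqref{eqn:budget}. She reports the vector with entries
\[
\frac{k}{(1-\gamma)|S_j|}\,(-1)^{\langle z,s_j\rangle}\quad\text{for }s\in\ell,
\]
and zero elsewhere. It is unbiased, and its squared norm is $k^2/\big((1-\gamma)^2|S_j|\big)$.
\end{proof}

The next lemma collects the two properties of the product that we need. For $v\in\reals^S$, write $v_\ell$ for its restriction to $\ell$.

\begin{lemma}\label{lem:product}
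Let $u$ be uniform on $\U$.
\begin{enumerate}
\item For distinct lines $\ell,\ell'$ of types $r,r'$, and any sets $A,A'$,
\begin{align}\label{eqn:twolines}
\prob(u_\ell\in A,\ u_{\ell'}\in A')\leq2\,\frac{|A|}{N_r}\,\frac{|A'|}{N_{r'}} .
\end{align}
\item For every $v\in\reals^S$,
\begin{align}\label{eqn:fourth}
\expe\,\langle v,q(u)\rangle^4\leq3\|v\|^4+12B\sum_\ell\|v_\ell\|^4 .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The content of $\ell$ is the restriction of $\langle u,\cdot\rangle$ to the subspace $s_1\otimes\cdots\otimes\F^{d_r}\otimes\cdots\otimes s_m$. By uniqueness of factors, the subspaces of two distinct lines share at most one nonzero tensor. The linear map $u\mapsto(u_\ell,u_{\ell'})$ therefore has rank at least $d_r+d_{r'}-1$, which gives~\eqref{eqn:twolines}.

For the second part, we claim that four distinct points of $S$ with sum zero lie on a line. Any set of at most three elements of $S_r$ is linearly independent, because all have first coordinate $1$. If the four points took at most three values in every factor, they would be distinct members of a tensor product of independent sets, and so would be independent. Hence they take four distinct values $x_1,\ldots,x_4$ in some factor. Write the relation as $\sum_ix_i\otimes w_i=0$, where $w_i\neq0$ is the product of the other factors. The $x_i$ must be dependent, and the only possible relation is $x_4=x_1+x_2+x_3$. Then $\sum_{i\leq3}x_i\otimes(w_i+w_4)=0$, so all the $w_i$ are equal. This proves the claim.

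By Parseval's identity,
\[
\expe\,\langle v,q(u)\rangle^4=\sum_{t\in\U}\Big(\sum_{s+s'=t}v_sv_{s'}\Big)^2,
\]
where the inner sum is over ordered pairs. The term $t=0$ equals $\|v\|^4$. If $t\neq0$ has more than two ordered representations, the claim places all of them on one line, and Lemma~\ref{lem:block} bounds their number by $12B$. Apply the Cauchy--Schwarz inequality to each inner sum. The nonzero $t$ with at most two representations contribute at most $2\|v\|^4$, and the others contribute at most $12B\sum_\ell\|v_\ell\|^4$.
\end{proof}

\subsection{Multiple Relaxations for One User}\label{sec:user}
We measure what a transcript $T$ reveals about a user by $\expe\|\expe[q(u)\mid T]\|^2$. The report in Lemma~\ref{lem:single} makes this about $\beta_j$ at level $\epsilon_j$. The following theorem is the core of the argument: the fractions of these amounts that a user delivers at the different levels sum to essentially at most one.

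\begin{theorem}\label{thm:user}
Let $u$ be uniform on $\U$, and let $T_1,\ldots,T_m$ be random variables such that $T_j$ determines $T_1,\ldots,T_{j-1}$. Suppose that the conditional law of $u$ given $T_j$ has density at most $\rho N_j$ with respect to the uniform law. Then
\begin{align}
\sum_{j=1}^m\frac{\expe\,\big\|\expe[q(u)\mid T_j]\big\|^2}{\beta_j}\leq1+9\gamma .
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the information lies on a few lines.}
Fix $j$ and a value of $T_j$. Let $f\leq K=\rho N_j$ be the conditional density, and put $a=\expe[q(u)\mid T_j]$. Under the uniform law, $f$ has $L^{4/3}$-norm at most $K^{1/4}$. H\"older's inequality and~\eqref{eqn:fourth} give
\begin{align}\label{eqn:holder}
\langle a,v\rangle^4\leq K\Big(3\|v\|^4+12B\sum_\ell\|v_\ell\|^4\Big)\qquad\text{for all }v\in\reals^S.
\end{align}
Since $\sum_\ell\|a_\ell\|^2=m\|a\|^2$, the choice $v=a$ yields $\|a\|^2\leq\sqrt{15BmK}$.

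Call a line \emph{heavy} if $\|a_\ell\|^2>\sqrt K/(Bm)$, and let $H_j$ be the set of heavy lines. This set is determined by $T_j$. Using $m^2\leq B/9$, we get
\begin{align}\label{eqn:heavy}
|H_j|\leq\frac{m\|a\|^2}{\sqrt K/(Bm)}\leq\sqrt{15}\,B^{3/2}m^{5/2}\leq B^3 .
\end{align}
Now let $v$ be obtained from $a$ by setting all entries on heavy lines to zero, and put $W=\|v\|^2=\langle a,v\rangle$. Then $\sum_\ell\|v_\ell\|^4\leq\sqrt K\,W/B$. Inequality~\eqref{eqn:holder} becomes $W^4\leq3KW^2+12K^{3/2}W$, which forces $W\leq3\sqrt K$. Therefore
\begin{align}\label{eqn:split}
\|a\|^2\leq3\sqrt{\rho N_j}+\sum_{\ell\in H_j}\|a_\ell\|^2 .
\end{align}

\emph{Step 2: a line is informative only if its content can be guessed.}
For a line $\ell$ of type $r$, let $p_{j\ell}$ be the conditional law of $u_\ell$ given $T_j$. Define the random variables
\begin{align}
c_{j\ell}=\sqrt{N_r/N_j}\;p_{j\ell}(u_\ell),\qquad X=\sum_{j=1}^m\sum_{\ell\in H_j}c_{j\ell}.
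\end{align}
Then $\expe[c_{j\ell}\mid T_j]=(\beta_r/\beta_j)\|p_{j\ell}\|^2$. The entries of $a_\ell$ are the values of $\hat p_{j\ell}$ on $S_r$, so~\eqref{eqn:block} applies to each heavy line in~\eqref{eqn:split}. Dividing by $\beta_j$, taking expectations, and summing over $j$ gives
\begin{align}\label{eqn:reduction}
\sum_{j=1}^m\frac{\expe\|\expe[q(u)\mid T_j]\|^2}{\beta_j}
\leq3m\sqrt{\frac\rho B}+\frac{mB^4}{\beta_1}+(1+\gamma)^2\,\expe X
\leq2\gamma+(1+\gamma)^2\,\expe X .
\end{align}
The density bound gives $p_{j\ell}\leq\min\{1,\rho N_j/N_r\}$. Thus $c_{j\ell}\leq\sqrt{N_r/N_j}$ for $r\leq j$, and $c_{j\ell}\leq\rho\sqrt{N_j/N_r}$ for $r>j$. By~\eqref{eqn:separation}, $c_{j\ell}\leq\gamma^{|r-j|}$ in both cases. Hence, for every line,
\begin{align}\label{eqn:oneline}
\sum_{j=1}^mc_{j\ell}\leq\frac{1+\gamma}{1-\gamma}.
\end{align}

\emph{Step 3: at most one line is ever guessed.}
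Call a pair $(j,\ell)$ \emph{active} if $\ell\in H_j$ and $c_{j\ell}\geq B^{-4}$. By~\eqref{eqn:heavy}, the pairs that are not active contribute at most $m/B\leq\gamma$ to $X$.

If $(j,\ell)$ is active and $\ell$ has type $r$, then $u_\ell$ lies in the set
\[
A_{j\ell}=\big\{z:\ p_{j\ell}(z)\geq B^{-4}\sqrt{N_j/N_r}\big\},
\]
which is determined by $T_j$. Its size is an integer not exceeding $B^4\sqrt{N_r/N_j}$, so
\[
\frac{|A_{j\ell}|}{N_r}\leq\frac{|A_{j\ell}|^2}{N_r}\leq\frac{B^8}{N_j}.
\]
Fix $i\leq j$ and condition on $T_j$. This fixes $H_i$, $H_j$, and the sets $A_{i\ell}$ and $A_{j\ell'}$. For distinct lines $\ell\in H_i$ and $\ell'\in H_j$, the density bound and~\eqref{eqn:twolines} give
\[
\prob\big((i,\ell)\text{ and }(j,\ell')\text{ are active}\mid T_j\big)\leq\rho N_j\cdot2\cdot\frac{B^8}{N_i}\cdot\frac{B^8}{N_j}\leq\frac{2\rho B^{16}}{N_1}.
\]
There are at most $m^2$ choices of $(i,j)$, and at most $B^6$ pairs of lines for each. So the probability that the active pairs involve two different lines is at most $2\rho m^2B^{22}/N_1\leq B^{-4}$. Since $X\leq mB^3$ always, this event contributes at most $\gamma$ to $\expe X$.

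Outside this event, all active pairs share one line, and~\eqref{eqn:oneline} bounds their total. Therefore
\[
\expe X\leq\frac{1+\gamma}{1-\gamma}+2\gamma .
\]
Substituting into~\eqref{eqn:reduction} and using $\gamma\leq1/200$ proves the theorem.
\end{proof}

\subsection{Interactive Protocols}\label{sec:protocol}
It remains to convert Theorem~\ref{thm:user} into a bound on the error of a protocol with many users.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=\gamma/k$. For $\theta\in[-\tau,\tau]^k$, let $P_\theta$ have density $1+\langle\theta,q(u)\rangle$ with respect to the uniform law. By orthonormality, $q(P_\theta)=\theta$.

Fix $j$ and use the factorization~\eqref{eqn:rectangle}. With $u$ uniform, put
\[
\bar h_{ij}(t)=\expe\,h_{ij}(t,u),\qquad a_{ij}(t)=\expe[h_{ij}(t,u)\,q(u)]\big/\bar h_{ij}(t)\in[-1,1]^k .
\]
When the inputs are drawn from $P_\theta$, the transcript $T_j$ has density $\prod_i\bar h_{ij}\,(1+\langle\theta,a_{ij}\rangle)$. This family meets the hypotheses of Theorem~\ref{thm:vantrees}, and its score is
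\[
\sum_{i=1}^n\frac{a_{ij}}{1+\langle\theta,a_{ij}\rangle}.
\]
The terms of this sum are orthogonal. Indeed, take $i\neq i'$ and integrate over the transcript first. Since~\eqref{eqn:rectangle} integrates to one for every input, the expected inner product of the two terms equals
\[
\expe\Big[\langle q(u_i),q(u_{i'})\rangle\prod_{l\neq i,i'}\big(1+\langle\theta,q(u_l)\rangle\big)\Big]=0,
\]
where $u_1,\ldots,u_n$ are independent and uniform.

Let $\expe^{(i)}_\theta$ refer to the experiment in which $u_i$ is uniform and the other inputs are drawn from $P_\theta$. Passing to this experiment removes the factor $1+\langle\theta,a_{ij}\rangle\geq1-\gamma$ from the density of $T_j$. The Fisher information $I_j$ of $T_j$ therefore satisfies
\begin{align}
\tr I_j(\theta)=\sum_{i=1}^n\expe^{(i)}_\theta\frac{\|a_{ij}\|^2}{1+\langle\theta,a_{ij}\rangle}\leq\frac1{1-\gamma}\sum_{i=1}^n\expe^{(i)}_\theta\|a_{ij}\|^2 .
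\end{align}
In the same experiment, $u_i$ has conditional density $h_{ij}/\bar h_{ij}\leq e^{\epsilon_j+\Delta}\leq\rho N_j$ given $T_j$, and $a_{ij}$ is the conditional mean of $q(u_i)$. The experiment does not depend on $j$, so Theorem~\ref{thm:user} applies to each user. For every $\theta$, we obtain
\begin{align}\label{eqn:fisher}
\sum_{j=1}^m\frac{\tr I_j(\theta)}{\beta_j}\leq n\,\frac{1+9\gamma}{1-\gamma}.
\end{align}

Theorem~\ref{thm:vantrees} gives $k^2/\err_j\leq\int\tr I_j\,d\omega+J$, where $J=\pi^2k^3/\gamma^2$. Let $n\geq n_0:=mJ/\gamma$. By Lemma~\ref{lem:single} and~\eqref{eqn:fisher},
\[
\sum_{j=1}^m\eff_j\leq\frac{1}{(1-\gamma)^3\,n}\sum_{j=1}^m\frac{k^2}{\beta_j\,\err_j}
\leq\frac1{(1-\gamma)^3}\left(\frac{1+9\gamma}{1-\gamma}+\gamma\right)\leq1+15\gamma\leq1+\eta .\qedhere
\]
\end{proof}

\subsection{A Lazy Process for Arbitrary Queries}\label{sec:process}
We now let $q:\U\to\reals^k$ be any query, and fix a value $u_0\in\U$. The variance of a report means its worst case over $P$. Averaging $n$ independent unbiased reports divides it by $n$. The following process extends the resampling chains for randomized response in~\cite{xiao,pan} to an arbitrary optimal mechanism.

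\begin{proposition}\label{prop:process}
For every $E>0$ there is a Markov process $\{Y_\epsilon\}_{0<\epsilon\leq E}$ of unbiased reports such that:
\begin{itemize}
\item \textbf{Privacy:} $\{Y_{\epsilon'}\}_{\epsilon'\leq\epsilon}$ is $\epsilon$-private for each $\epsilon$.
\item \textbf{Accuracy:} The variance of $Y_\epsilon$ is at most
\begin{align}\label{eqn:process}
\left(\frac{e^E-1}{e^\epsilon-1}\right)^2V(E)\leq e^{3E}\,V(\epsilon).
\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Let $Q$ be optimal at level $E$. Start a process $\{Z_t\}_{t\geq0}$ at $Z_0\sim Qu$, and replace its value by a fresh sample of $Qu_0$ at each point of a unit-rate Poisson process. Put
\[
\lambda=\frac{e^\epsilon-1}{e^E-1},\qquad t=\ln\frac1\lambda,\qquad Y_\epsilon=q(u_0)+\frac{Z_t-q(u_0)}{\lambda}.
\]
The variable $Z_t$ is distributed as the output of $Q$ on an input that equals $u$ with probability $\lambda$ and $u_0$ otherwise. Hence $Y_\epsilon$ is unbiased, with variance at most $V(E)/\lambda^2$.

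Let $g,g',g_0$ be the densities of $Qu,Qu',Qu_0$ at a point. They are within a factor $e^E$ of one another, so
\[
\frac{\lambda g+(1-\lambda)g_0}{\lambda g'+(1-\lambda)g_0}=1+\frac{\lambda(g-g')}{\lambda g'+(1-\lambda)g_0}\leq1+\lambda(e^E-1)=e^\epsilon .
\]
Thus $Z_t$ is $\epsilon$-private. Smaller levels correspond to later times, whose values are generated from $Z_t$ without using $u$. This proves the privacy claim.

For the inequality in~\eqref{eqn:process}, let $Q$ instead be optimal at level $\epsilon$, and let $g_u$ be the density of $Qu$ with respect to $Qu_0$. At almost every point, the numbers $g_u$ lie in an interval that contains $1$ and has length at most $e^\epsilon-1$. Put $A=(1-e^{-E})/(e^\epsilon-1)$. The numbers $1+A(g_u-1)$ lie in an interval that contains $1$ and has length at most $1-e^{-E}$. They are therefore the densities of an $E$-private mechanism, and are at most $e^E$. If $y$ is its output, then $q(u_0)+(y-q(u_0))/A$ is unbiased, with variance at most $e^EV(\epsilon)/A^2$. So $V(E)\leq e^EV(\epsilon)/A^2$, which rearranges to~\eqref{eqn:process}.
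\end{proof}

For a long range of levels, we combine this process with a random split of the population.

\begin{proposition}\label{prop:split}
Let $\Delta\geq0$, put $E_j=j(1+\Delta)$, and let $p_1,p_2,\ldots$ be probabilities summing to one. There is a process of unbiased reports that is $(\epsilon+\Delta)$-private up to each level $\epsilon$. Whenever $p_j>0$, its variance at $\epsilon\in(E_{j-1},E_j]$ is at most $(e^6+4)V(\epsilon)/p_j$.
\end{proposition}

\begin{proof}
The user publicly draws a group $G$ with law $(p_j)$ and runs the process of Proposition~\ref{prop:process} with $E=E_G$. At level $\epsilon$, she reveals it up to $\min\{\epsilon+\Delta,E_G\}$.

Let $\epsilon\in(E_{j-1},E_j]$ and $\epsilon'=\min\{\epsilon+\Delta,E_j\}$, so that $\epsilon'\geq\max\{\epsilon,E_j-1\}$. Given $G=j$, inequality~\eqref{eqn:process} bounds the variance of $Y_{\epsilon'}$ by $e^6V(\epsilon')$ if $E_j\leq2$, and by $(e+1)^2V(E_j)$ otherwise. Both are at most $e^6V(\epsilon)$. The report is $q(u_0)+(Y_{\epsilon'}-q(u_0))/p_j$ if $G=j$, and $q(u_0)$ otherwise. It is unbiased, and~\eqref{eqn:diameter} gives the stated variance.
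\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuum}]
Part~1 follows from Proposition~\ref{prop:process}. The upper bounds in parts~2 and~3 follow from Proposition~\ref{prop:split}, with $p$ uniform on $\lceil E/(1+\Delta)\rceil$ groups and with $p_j\propto1/\big(j\ln^{1+\delta}(j+1)\big)$, respectively.

For the lower bounds, apply Theorem~\ref{thm:main} with $\eta=\frac12$. In part~2, take levels from $E/2$ up to $E$ with spacing $C(1+\Delta)$. Condition~\eqref{eqn:levels} holds once $E/(1+\Delta)$ is large. A loss factor $\lambda$ then satisfies $m/\lambda\leq\frac32$, where $m\geq E/\big(2C(1+\Delta)\big)$.

In part~3, take levels from $C\ln(2E)$ up to $E$ with spacing $C$. A loss factor $\lambda\,\epsilon\ln\epsilon$ would give $\sum_j1/(\epsilon_j\ln\epsilon_j)\leq\frac32\lambda$ for every large $E$. The left side is of order $\ln\ln E$, a contradiction.
\end{proof}

\section{Applications}
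\subsection{Refining Crowdsourced Statistics}
Koufogiannis et al.~\cite{khp} propose to launch a system such as RAPPOR with a conservative privacy level and to relax it if better accuracy is needed. A designer who does not anticipate the relaxation will use an optimal mechanism in the first round. The next result determines the worst-case cost of that choice, up to the constant in the exponent.

\begin{corollary}\label{cor:two}
Let $g=\min\{\epsilon_1,\epsilon_2-\epsilon_1\}$, and suppose that $g\geq2C$ and $\epsilon_1\geq2C\ln\epsilon_2$. Consider protocols with two responses, privacy levels $\epsilon_1$ and $\epsilon_2$, and $\err_1\leq V(\epsilon_1)/n$.
\begin{enumerate}
\item For some vector of parities and all large $n$, every such protocol has $\err_2\geq e^{g/(2C)}\,V(\epsilon_2)/n$.
\item For every query, some such protocol has $\err_2\leq3e^{2g}\,V(\epsilon_2)/n$.
\end{enumerate}
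\end{corollary}

\begin{proof}
Condition~\eqref{eqn:levels} holds with $\Delta=0$ and $\eta=e^{-g/(2C)}$. Since $\eff_1\geq1$, Theorem~\ref{thm:main} gives $\eff_2\leq\eta$.

For the second part, either repeat the first response or collect independent reports at level $\epsilon_2-\epsilon_1$. The better choice has error $V(\epsilon_2-g)/n$. Since $\epsilon_2-g\geq1$, Proposition~\ref{prop:process} with $E=\epsilon_2$ gives $V(\epsilon_2-g)\leq3e^{2g}V(\epsilon_2)$.
\end{proof}

Had the designer held back half of the users, both errors would be within a factor two of optimal. For general queries, then, the first round must be planned with later rounds in mind. In a market for private data, a buyer who purchases in installments can end up with far less accuracy than one who spends the same total budget at once.

\subsection{Sharing a Value in a Social Network}
In the second application of~\cite{khp}, a user shares her own value with recipients whom she trusts to different degrees. Each response must be accurate by itself, and nothing is averaged across users. In this setting the loss is bounded by a universal constant.

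Let $(\U,d)$ be a finite metric space with at least two points. Privacy is still local privacy, and $d$ measures only the error. Let $R(\epsilon)$ be the minimum of $\max_u\expe\,d(u,Qu)$ over $\epsilon$-private mechanisms with outputs in $\U$.

\begin{proposition}
For every $E>0$ there is a process $\{Y_\epsilon\}_{0<\epsilon\leq E}$ such that, for all $\epsilon$ and $u$, the history up to $\epsilon$ is $\epsilon$-private and $\expe\,d(u,Y_\epsilon)\leq e\,R(\epsilon)$.
\end{proposition}

\begin{proof}
We use randomly shifted geometric scales, as in hierarchical clustering~\cite{dasgupta}. Draw a public uniform $\xi\in[0,1)$, and put $r_i=e^{i+\xi}R(E)$ for $i\geq0$. Among the mechanisms with error at most $r_i$, let $Q_i$ have the least privacy level; it exists by compactness. Set $Z_0=Q_0u$ and $Z_{i+1}=Q_{i+1}Z_i$. At level $\epsilon$, release $Y_\epsilon=Z_i$ for the least $i$ with $r_i\geq R(\epsilon)$.

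This $Q_i$ is $\epsilon$-private, and it remains so when its input is a random function of $u$. The responses at smaller levels are generated from $Z_i$ alone, which proves privacy. By the triangle inequality, the expected error given $\xi$ is at most $r_0+\cdots+r_i\leq\frac{e}{e-1}\,r_i$. Finally, $\ln(r_i/R(\epsilon))$ is uniform on $[0,1)$, so $\expe\,r_i=(e-1)R(\epsilon)$.
\end{proof}

A coalition of recipients therefore learns no more than its most trusted member. The unbounded loss in Theorem~\ref{thm:main} is specific to aggregation, where individually very noisy reports have to average to the right answer.

\section{Open Problems}
Our hard query has $\exp(O(m\epsilon_m))$ coordinates and was designed for the proof. It would be useful to know how the worst-case loss grows with the number of queries, and whether a familiar family, such as high-order marginals, already has unbounded loss. Conversely, one would like a structural condition on a query that guarantees a constant loss, as holds for frequency estimation~\cite{wang}.

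Theorem~\ref{thm:main} assumes that the first level is at least logarithmic in the last. We conjecture that this dependence on $\epsilon_m$ can be removed. Together with Proposition~\ref{prop:split}, that would show that a positive nondecreasing loss factor $\lambda(\epsilon)$ is achievable for all queries, up to a constant, exactly when $\int_1^\infty d\epsilon/\lambda(\epsilon)$ is finite.

\end{document}
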